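# How Far Apart Can the Information-Geometric and Dependency Decompositions of a Gaussian System Be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kay (2024) derived an information-geometric partial information decomposition, $I_{ig}$, for Gaussian systems. In his simulations it always reported more shared information and synergy than the dependency decomposition $I_{dep}$, and he asked whether this holds in general. We ask how large the difference can be, and answer both questions for non-singular Gaussian systems with two vector sources and a vector target. The difference is never negative, and it vanishes exactly when one of the four marginal or conditional source–target informations is zero. Its supremum, over systems whose source–target correlation matrices have prescribed ranks, is found explicitly. The supremum is at most half a bit per target dimension, and it grows only logarithmically in one rank when the other is one. We also find the sharp bound on the effect that the correlation between the sources can have on $I_{ig}$, and show that $I_{ig}$ is within half a bit per target dimension of the BROJA decomposition. The main tools are a singular value inequality for three orthogonal projections and a determinant inequality in the opposite direction. For discrete systems the ordering fails and the difference is unbounded.

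**Keywords:** partial information decomposition; shared information; synergy; information geometry; singular value inequality

## 1. Introduction

A partial information decomposition (PID), in the sense of Williams and Beer [1], divides the information that two sources carry about a target into two unique parts, a shared part and a synergistic part. Shannon's quantities leave one degree of freedom in this division, and several ways of fixing it are in use for Gaussian systems.

Barrett [2] studied the minimum mutual information PID, $I_{mmi}$. The dependency PID $I_{dep}$ of [3] was evaluated for Gaussian vectors by Kay and Ince [4]. The information-geometric PID $I_{ig}$ of Niu and Quinn [5] was extended to Gaussian vectors by Kay [6]. The PID $I_{broja}$ of [7] was first computed numerically [8,9], and its Gaussian closed form was found recently [10,11]. A measure of shared information based on conditionally independent copies of the sources is evaluated in [12].

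These methods have mostly been compared through the axioms they satisfy [13,14] or through examples. Kay [6] found that $I_{ig}$ gave more shared information than $I_{dep}$ in each of 6000 simulated datasets. He noted that this ordering holds for scalar variables and left the vector case open. The *size* of the difference does not seem to have been considered. There is no evident reason for it to be bounded: the components themselves are unbounded, and $I_{ig}$ fits one real parameter however many dimensions are involved.

We obtain three results for non-singular Gaussian systems with two sources. (a) We prove the ordering of $I_{ig}$ and $I_{dep}$, determine the cases of equality, and find the exact supremum of the difference for given ranks of the source–target correlation matrices. (b) For given ranks, we determine how much $I_{ig}$ can change while both source–target marginals are held fixed. (c) We bound the difference between $I_{ig}$ and $I_{broja}$ in both directions. Examples show that $I_{mmi}$ obeys no such bound, and that the Gaussian assumption cannot be dropped from (a).

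## 2. Methods

### 2.1. Notation

Logarithms are natural, so half a bit is $\frac12\log2$. We write $|\cdot|$ for the determinant and $\preceq$ for the positive semi-definite order. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed in decreasing order and padded with zeros. Throughout, $s=1-t$.

The sources $\mathbf X_1,\mathbf X_2$ and the target $\mathbf X_3$ have dimensions $n_1,n_2,n_3$. They are jointly Gaussian, with density $p$ and mean zero. As in [4,6], each vector is standardised, so the covariance matrix is

$$\Sigma=\begin{bmatrix}I&P&Q\\P^T&I&R\\Q^T&R^T&I\end{bmatrix}.\tag{1}$$

A *Gaussian system* will always mean one with $\Sigma$ positive definite. Put

$$A=Q^TQ,\qquad B=R^TR,\qquad C_1=I-A,\qquad C_2=I-B.$$

Thus $C_i\succ0$ is the conditional covariance of the target given $\mathbf X_i$. Let $k_1=\operatorname{rank}Q$ and $k_2=\operatorname{rank}R$. All the measures below are symmetric in the sources, which we label so that $k_1\le k_2$. Note that $k_i\le\min(n_i,n_3)$. The largest canonical correlation between $(\mathbf X_1,\mathbf X_2)$ and $\mathbf X_3$ is denoted by $\rho$, and $\rho<1$.

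### 2.2. The Partial Information Decomposition

The components of a PID satisfy

$$\begin{aligned}I[\mathbf X_1;\mathbf X_3]&=\mathrm{Unq1}+\mathrm{Shd},&I[\mathbf X_1;\mathbf X_3|\mathbf X_2]&=\mathrm{Unq1}+\mathrm{Syn},\\ I[\mathbf X_2;\mathbf X_3]&=\mathrm{Unq2}+\mathrm{Shd},&I[\mathbf X_2;\mathbf X_3|\mathbf X_1]&=\mathrm{Unq2}+\mathrm{Syn}.\end{aligned}\tag{2}$$

If two PIDs of one system differ by $\Delta$ in Shd, they differ by $\Delta$ in Syn and by $-\Delta$ in each unique component. It is therefore enough to compare shared information. In every PID, $\mathrm{Shd}-\mathrm{Syn}$ equals the co-information

$$\mathrm{CoI}=I[\mathbf X_1;\mathbf X_3]+I[\mathbf X_2;\mathbf X_3]-I[\mathbf X_1,\mathbf X_2;\mathbf X_3].$$

### 2.3. The Decompositions to Be Compared

**The $I_{ig}$ PID.** The synergy $\mathrm{Syn}_{ig}$ is the least Kullback–Leibler divergence from $p$ to a density proportional to

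$$p(\mathbf x_1,\mathbf x_2)\,p(\mathbf x_3|\mathbf x_1)^{t}\,p(\mathbf x_3|\mathbf x_2)^{s},\tag{3}$$

over the real $t$ for which (3) is integrable [5,6]. Define

$$W_t=\operatorname{Cov}(sQ^T\mathbf X_1+tR^T\mathbf X_2)=s^2A+st(Q^TPR+R^TP^TQ)+t^2B,$$

$$D_t=I-W_t,\qquad d(t)=|D_t|,\qquad F=\{t\in\mathbb R:D_t\succ0\}.$$

The set $F$ is an interval containing $[0,1]$, on which $\log d$ is concave and attains its maximum. Kay [6] (Propositions 1 and 2) shows that all four components are non-negative and that

$$\mathrm{Shd}_{ig}=-\tfrac12\log\max_{t\in F}d(t).\tag{4}$$

The parameter in (3) runs in the opposite direction to the geodesic parameter of [6], which does not affect (4). The maximiser need not lie in $[0,1]$.

**The $I_{dep}$ PID.** Let $p_7=p(\mathbf x_1|\mathbf x_3)p(\mathbf x_2|\mathbf x_3)p(\mathbf x_3)$. Under $p_7$ the sources have cross-correlation $QR^T$ and mutual information

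$$\mathrm{Shd}_{ci}=-\tfrac12\log|I-AB|=-\tfrac12\sum_j\log\big(1-\sigma_j(QR^T)^2\big).\tag{5}$$

This is the redundancy measure of [12]. By [4], the $I_{dep}$ PID is non-negative, and its Unq1 is the least of $I[\mathbf X_1;\mathbf X_3]$ and the two values of $I[\mathbf X_1;\mathbf X_3|\mathbf X_2]$ under $p_7$ and $p$. Equivalently,

$$\mathrm{Shd}_{dep}=\max\{\mathrm{Shd}_{ci},\mathrm{CoI}\}.\tag{6}$$

**The $I_{broja}$ and $I_{mmi}$ PIDs.** Let $\gamma_j$ be the eigenvalues of $C_1^{-1}C_2$. The closed form in [10] (Theorem 4) and [11] (Theorem 1) gives

$$\mathrm{Shd}_{broja}=-\tfrac12\log\Big(|C_1|\prod_j\max(1,\gamma_j)\Big).\tag{7}$$

Finally, $\mathrm{Shd}_{mmi}=\min_iI[\mathbf X_i;\mathbf X_3]$.

## 3. Results

### 3.1. Two Matrix Inequalities

Comparing (4) with (5) requires bounds on $d(t)$ in terms of $|I-AB|$. The upper bound comes from the following lemma, which is proved in Appendix B.

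**Lemma 1.** *Let $U,V,\Pi$ be orthogonal projections on a finite-dimensional real inner product space. For every real $t$ and every $j$,*

$$\sigma_j(U\Pi V)\le\sigma_j\big((sU+tV)\Pi\big).$$

For $t=\frac12$ this follows from the Bhatia–Kittaneh inequality $2\sigma_j(XY^T)\le\sigma_j(X^TX+Y^TY)$ [15], with $X=U\Pi$ and $Y=V\Pi$. Audenaert [16] proved the weighted version $\lambda_j(AB)\le\lambda_j\big((sA+tB)(tA+sB)\big)$ for $A,B\succeq0$ and $0\le t\le1$. That bound uses both orders of the weights. Equation (4) calls for a single order, and for weights of either sign.

The lower bound on $d(t)$ is proved in Appendix C.

**Lemma 2.** *For every Gaussian system with $k_1\ge1$, and for $0<t<1$,*

$$d(t)\ge(2st)^{k_1}(1-t^2)^{k_2-k_1}\,|I-AB|.$$

### 3.2. Bounds on the Shared Information

For $1\le k_1\le k_2$, the logarithm of the factor in Lemma 2 is strictly concave in $t$. Its derivative vanishes when $2k_2t^2+k_1t-k_1=0$, that is, at

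$$\tau=\frac{\sqrt{k_1^2+8k_1k_2}-k_1}{4k_2}\in\big(0,\tfrac12\big].$$

We define $\kappa(0,k_2)=0$ and

$$\kappa(k_1,k_2)=\frac{k_1}2\log\frac1{2\tau(1-\tau)}+\frac{k_2-k_1}2\log\frac1{1-\tau^2}.\tag{8}$$

Comparing with $t=\frac12$, and noting that $\tau\sim(2k_2)^{-1/2}$ when $k_1=1$, we obtain

$$\kappa(k_1,k_2)\le\frac{n_3}2\log2,\qquad\kappa(k,k)=\frac k2\log2,\qquad\kappa(1,k)=\frac14\log k+O(1).\tag{9}$$

For instance, $\kappa(1,10)$ is about 1.09 bits. The two lemmas give the next result, with proof in Appendix D.

**Proposition 1.** *For every Gaussian system with $k_1\ge1$, every real $t$ and every $j$,*

$$\lambda_j(W_t)\ge\sigma_j(QR^T)^2/\rho^2.\tag{10}$$

*Moreover,*

$$\mathrm{Shd}_{ci}\le-\frac12\sum_j\log\Big(1-\frac{\sigma_j(QR^T)^2}{\rho^2}\Big)\le\mathrm{Shd}_{ig}\le\mathrm{Shd}_{ci}+\kappa(k_1,k_2).\tag{11}$$

If $k_1=0$, every shared information in Section 2.3 is zero. The inequalities below are then trivial, so their proofs assume $k_1\ge1$.

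### 3.3. The Difference Between $I_{ig}$ and $I_{dep}$

Our main result is proved in Appendix E.

**Proposition 2.** *For a Gaussian system, let $\Delta=\mathrm{Shd}_{ig}-\mathrm{Shd}_{dep}=\mathrm{Syn}_{ig}-\mathrm{Syn}_{dep}$.*

*(i) We have $0\le\Delta\le\kappa(k_1,k_2)$. In particular, corresponding components of the two PIDs differ by at most $n_3/2$ bits.*

*(ii) We have $\Delta=0$ if and only if one of the four informations on the left-hand sides in (2) is zero.*

*(iii) For all $1\le k_1\le k_2$, the supremum of $\Delta$ over Gaussian systems with these ranks is $\kappa(k_1,k_2)$. It is approached with $n_1=k_1+1$ and $n_2=n_3=k_2$.*

Under the condition in (ii), Equations (2) have only one non-negative solution. Thus $I_{ig}$ and $I_{dep}$ agree on a Gaussian system only when all non-negative PIDs agree on it.

### 3.4. The Influence of the Correlation Between the Sources

Bertschinger et al. [7] argue that shared information should depend only on the two source–target marginals, which here means only on $Q$ and $R$. Formula (4) also involves $P$. The following result, proved in Appendix F, gives the extent of this dependence.

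**Proposition 3.** *If two Gaussian systems have the same $Q$ and $R$, their values of $\mathrm{Shd}_{ig}$ differ by at most $\frac{k_1}2\log2$. The constant is best possible for every pair of ranks $k_1\le k_2$.*

In particular, if either source or the target is scalar, changing $P$ moves the shared and unique components by at most half a bit.

### 3.5. The Difference Between $I_{ig}$ and $I_{broja}$

These two PIDs are not ordered, but they remain close. The proof is in Appendix G.

**Proposition 4.** *For every Gaussian system,*

$$-\frac{k_1}2\log2\le\mathrm{Shd}_{ig}-\mathrm{Shd}_{broja}\le\frac{n_3}2\log\frac32.$$

*The lower bound is best possible for every pair of ranks $k_1\le k_2$, and the upper bound is best possible for every even $n_3$.*

### 3.6. Some Examples and Illustrations

**Example 1.** *Scalar systems.*

For scalars with $Q,R\neq0$, we have $\rho^2=(Q^2+R^2-2PQR)/(1-P^2)$. The quadratic $W_t$ has minimum $Q^2R^2/\rho^2$, so the middle inequality in (11) is an equality.

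The equi-correlated systems in Table 2 of [6] reduce to this case by rotating each vector, with $Q^2=0.2025$ and $R^2=0.27$. For the density labelled $p$ there, $\rho^2=0.980$. Then $\mathrm{Shd}_{ig}$ and $\mathrm{Shd}_{ci}$ are 1.5% and 1.4% of the joint mutual information. For $p_7$ we have $\rho^2=0.384$, and they are 31.7% and 11.6%. These are the tabulated values for $I_{ig}$ and $I_{dep}$. The value of $\rho$ therefore explains why the methods nearly agree in the first case and not in the second.

**Example 2.** *Two independent channels.*

Let $\mathbf X_3=(Y_1,Y_2)$, and let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent scalar pairs, each with correlation $q$. Then $d(t)=(1-s^2q^2)(1-t^2q^2)$, and

$$\mathrm{Shd}_{dep}=\mathrm{Shd}_{broja}=0,\qquad\mathrm{Shd}_{ig}=-\log(1-q^2/4),\qquad\mathrm{Shd}_{mmi}=-\tfrac12\log(1-q^2).$$

As $q\to1$, $\mathrm{Shd}_{ig}$ tends to $\log\frac43$ while $\mathrm{Shd}_{mmi}$ diverges. Hence the distance from $I_{mmi}$ to the other three PIDs cannot be bounded in terms of the dimensions.

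**Example 3.** *A discrete system.*

For a strictly positive discrete distribution, taking $t=\frac12$ in (3) gives

$$\mathrm{Shd}_{ig}\le\tfrac12\big(I[X_1;X_3]+I[X_2;X_3]\big)+\log\sum_{x_1,x_2,x_3}p(x_1,x_2)\sqrt{p(x_3|x_1)p(x_3|x_2)}.\tag{12}$$

Let $X_3$ be uniform on $2n-1$ points, where $n\ge2$. Divide the other points uniformly at random into a first and a second half. Let $X_i$ be the set consisting of $X_3$ and the $i$th half.

Given $X_i$, the target is uniform on that set, and the two sets meet only in $X_3$. Each mutual information in (12) is therefore $\log\frac{2n-1}n$, and the sum is $1/n$. The right side of (12) equals $\log\frac{2n-1}{n^2}$, which is negative and tends to $-\infty$.

This right side changes continuously when a small uniform component is mixed in to make $p$ strictly positive. Since the discrete $\mathrm{Shd}_{dep}$ is non-negative [3], the ordering fails for discrete systems, by an amount that is unbounded as the alphabets grow.

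## 4. Discussion

For non-singular Gaussian systems with two sources, the difference between $I_{ig}$ and $I_{dep}$ has a fixed sign and a known worst-case size. The results apply to any positive definite sample covariance matrix. A sample covariance matrix from such a system, with enough observations to be non-singular, almost surely makes all four informations in (2) positive. Proposition 2(ii) therefore accounts for the strict ordering in every dataset simulated in [6].

The three methods $I_{ig}$, $I_{dep}$ and $I_{broja}$ come from different principles, yet $I_{ig}$ is within half a bit per target dimension of each of the other two. A component much larger than this does not depend materially on the choice among them. When the informations are small, as in Example 1, the choice can still matter greatly in relative terms.

The constant $\kappa$ is exact for prescribed ranks. We have not determined the supremum of $\Delta$ for every prescribed triple of dimensions, since the extremal systems use one source coordinate beyond the rank. The best upper constant in Proposition 4 for odd $n_3$ is also left open.

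## Appendix A. Some Formulae and a Matrix Lemma

Let $\mathbf e_1=\mathbf X_3-Q^T\mathbf X_1$ and $\mathbf e_2=\mathbf X_3-R^T\mathbf X_2$. Then $\operatorname{Cov}(\mathbf e_i)=\operatorname{Cov}(\mathbf X_3,\mathbf e_i)=C_i$, and $W_t=\operatorname{Cov}(\mathbf X_3-s\mathbf e_1-t\mathbf e_2)$. This gives the first of the following identities:

$$D_t=2sC_1+2tC_2-\operatorname{Cov}(s\mathbf e_1+t\mathbf e_2),\tag{A1}$$

$$D_t=sC_1+tC_2+st\operatorname{Cov}(\mathbf e_1-\mathbf e_2),\tag{A2}$$

$$D_t=2st(C_1+C_2)+\operatorname{Cov}(s\mathbf e_1-t\mathbf e_2),\tag{A3}$$

$$D_t=\frac{2s}{1+s}C_1+\frac t{1+s}\operatorname{Cov}\big(s\mathbf e_1-(1+s)\mathbf e_2\big)\qquad(s\ne-1).\tag{A4}$$

The others follow because each right side expands to $s(1+t)C_1+t(1+s)C_2-st(C_{12}+C_{12}^T)$, where $C_{12}=\operatorname{Cov}(\mathbf e_1,\mathbf e_2)$.

The extremal systems are independent products of two kinds of block. Both $d(t)$ and $|I-AB|$ multiply over such products.

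For $0<\alpha,\beta<1$ and $|\omega|<1$, the block $\mathcal B(\alpha,\beta,\omega)$ is the scalar system

$$X_1=\sqrt{1-\alpha}\,X_3+\sqrt\alpha\,N_1,\qquad X_2=\sqrt{1-\beta}\,X_3+\sqrt\beta\,N_2.$$

Here $(N_1,N_2)$ is a standard Gaussian pair with correlation $\omega$, independent of $X_3$. The block is non-singular, and

$$C_1=\alpha,\qquad C_2=\beta,\qquad C_{12}=\alpha\beta+\omega\sqrt{\alpha\beta(1-\alpha)(1-\beta)}.\tag{A5}$$

For $0<\eta<1$, the block $\mathcal P(\eta)$ consists of one coordinate of $\mathbf X_2$ and one of $\mathbf X_3$, with squared correlation $\eta$. It contributes the factor $1-\eta t^2$ to $d(t)$, and contributes nothing to (5) or (7).

If a system is unchanged, up to the order of its coordinates, by exchanging the sources, then $\log d$ is symmetric about $\frac12$. By concavity its maximum is then at $t=\frac12$.

**Lemma A1.** *Let $M,M'\succ0$ and $M'\preceq2M$. If $z^TM'z\le z^TMz$ on a subspace of codimension $k$, then $|M'|\le2^k|M|$.*

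*Proof.* All eigenvalues of $M^{-1/2}M'M^{-1/2}$ lie in $(0,2]$. By the Courant–Fischer theorem [17], at most $k$ of them exceed 1. ∎

## Appendix B. Proof of Lemma 1

### Appendix B.1. The Largest Singular Value

Put $M=sU+tV$, $\lambda=\|M\Pi\|$ and $\sigma=\|U\Pi V\|$. We may assume $\sigma>0$. Choose unit singular vectors $u\in\operatorname{ran}U$ and $v\in\operatorname{ran}V$ with $U\Pi v=\sigma u$ and $V\Pi u=\sigma v$. Let

$$x=\Pi u,\quad y=\Pi v,\quad a=\|x\|^2,\quad b=\|y\|^2,\quad c=sa+tb,\quad\theta=\langle u,v\rangle.$$

Then $Uy=\sigma u$ and $Vx=\sigma v$, and

$$\langle x,u\rangle=a,\qquad\langle y,v\rangle=b,\qquad\langle x,y\rangle=\langle x,v\rangle=\langle y,u\rangle=\sigma.$$

It follows that $a,b\ge\sigma^2$ and $\langle Mx,y\rangle=\sigma c$. Since $\|Mx\|^2\le\lambda^2a$, the Cauchy–Schwarz inequality gives

$$\zeta:=\lambda^2ab-\sigma^2c^2\ge0.$$

Take real $a',b'$ with $a'^2=a-\sigma^2$ and $b'^2=b-\sigma^2$. Choose their signs so that $\xi_1=sab'$ and $\xi_2=tba'$ are non-negative. Define

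$$h_1=\langle Mx,bu-\sigma y\rangle=b(sa+t\sigma\theta)-\sigma^2c,$$

$$h_2=\langle My,av-\sigma x\rangle=a(tb+s\sigma\theta)-\sigma^2c.$$

The vector $bu-\sigma y$ is orthogonal to $y$ and has squared norm $bb'^2$. If $b'\neq0$, Bessel's inequality gives

$$\lambda^2a\ge\|Mx\|^2\ge\frac{\sigma^2c^2}b+\frac{h_1^2}{bb'^2}.$$

Hence $h_1^2\le b'^2\zeta$. This also holds if $b'=0$, since then $h_1=0$. In the same way, $h_2^2\le a'^2\zeta$.

The quantity $\theta$ cancels from the combination

$$sa\,h_1-tb\,h_2=s^2a^2(b-\sigma^2)-t^2b^2(a-\sigma^2)=\xi_1^2-\xi_2^2.$$

Therefore $|\xi_1^2-\xi_2^2|\le(\xi_1+\xi_2)\sqrt\zeta$. This gives $(\xi_1-\xi_2)^2\le\zeta$, which is also true when $\xi_1=\xi_2=0$. That is,

$$\sigma^2c^2+(\xi_1-\xi_2)^2\le\lambda^2ab.\tag{A6}$$

Direct expansion, using $s+t=1$, shows that

$$c(\sigma^2+a'b')+(\xi_1-\xi_2)(b'-a')=sa(\sigma^2+b'^2)+tb(\sigma^2+a'^2)=ab.$$

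By the Cauchy–Schwarz inequality and (A6),

$$(ab)^2\le\lambda^2ab\left[\frac{(\sigma^2+a'b')^2}{\sigma^2}+(b'-a')^2\right]=\lambda^2ab\,\frac{(\sigma^2+a'^2)(\sigma^2+b'^2)}{\sigma^2}=\frac{\lambda^2}{\sigma^2}(ab)^2.$$

Thus $\sigma\le\lambda$.

### Appendix B.2. The Other Singular Values

Both sides vanish if $j>\operatorname{rank}\Pi$. Otherwise, let $\Pi''$ project onto the span of the first $j-1$ right singular vectors of the restriction of $M$ to $\operatorname{ran}\Pi$. Then $\Pi'=\Pi-\Pi''$ is an orthogonal projection with $\|M\Pi'\|=\sigma_j(M\Pi)$.

The operator $U\Pi V-U\Pi'V$ has rank at most $j-1$. Applying Appendix B.1 to $\Pi'$, we obtain

$$\sigma_j(U\Pi V)\le\|U\Pi'V\|\le\|M\Pi'\|=\sigma_j(M\Pi).\qquad∎$$

## Appendix C. Proof of Lemma 2

We work in the span of all coordinates of the system, with covariance as the inner product. Let $U,V,\Pi$ project onto the spans of $\mathbf X_1,\mathbf X_2,\mathbf X_3$, and put $M=sU+tV$. Identify $y\in\mathbb R^{n_3}$ with $y^T\mathbf X_3$. Then $A$ and $B$ are the compressions of $U$ and $V$ to $\operatorname{ran}\Pi$, and

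$$y^TD_ty=\|y\|^2-\|My\|^2.$$

Write $\mathbb R^{n_3}=\mathcal L\oplus\mathcal K$ orthogonally, where $\mathcal K=\ker Q$ and $\dim\mathcal L=k_1$. Note that $U$ vanishes on $\mathcal K$. Let $\Phi,\Psi$ be the compressions of $C_1,C_2$ to $\mathcal L$, so that $0\prec\Phi,\Psi\preceq I$. Since $A$ vanishes on $\mathcal K$,

$$|I-AB|=|I-(I-\Phi)(I-\Psi)|=|\Phi+\Psi-\Phi\Psi|.\tag{A7}$$

Put $N=I-t^2\Psi$. We factor $d(t)=|D_{\mathcal K}|\,|S|$, where $D_{\mathcal K}$ is the compression of $D_t$ to $\mathcal K$ and $S$ is its Schur complement on $\mathcal L$. An empty determinant is 1.

### Appendix C.1. The Compression

Let $\mathcal V=V(\operatorname{ran}\Pi)$, which has dimension $k_2$. Let $\Pi_{\mathcal K},\Pi_{\mathcal L}$ be the projections onto $\mathcal K,\mathcal L$. Using $|I+XY|=|I+YX|$ twice, together with $\Pi_{\mathcal K}\preceq I-\Pi_{\mathcal L}$, we find

$$\begin{aligned}|D_{\mathcal K}|&=|I_{\mathcal V}-t^2V\Pi_{\mathcal K}V|\ \ge\ |(1-t^2)I_{\mathcal V}+t^2V\Pi_{\mathcal L}V|\\&=(1-t^2)^{k_2-k_1}\,|(1-t^2)I_{\mathcal L}+t^2(I_{\mathcal L}-\Psi)|=(1-t^2)^{k_2-k_1}|N|.\end{aligned}\tag{A8}$$

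### Appendix C.2. The Schur Complement

For $x\in\mathcal L$ and $z\in\mathcal K$, let $g=s(x-Ux)-t(x-Vx)$. Then

$$(x+z)^TD_t(x+z)=2st\,x^T(\Phi+\Psi)x+\|g-z+tVz\|^2+2st\|Vz\|^2.\tag{A9}$$

To check this, note that the terms in $x$ alone agree by (A3). The terms in $z$ alone equal $\|z\|^2-t^2\|Vz\|^2$ on both sides. The cross terms equal $-2t\langle Mx,Vz\rangle$ on both sides, because $\langle g,z\rangle=t\langle x,Vz\rangle$ and $\langle g,Vz\rangle=s\langle x-Ux,Vz\rangle$.

Let $w\in\mathcal L$, so that $\langle w,z\rangle=0$. By the inequality $\|\xi\|^2\ge-2\langle w,\xi\rangle-\|w\|^2$, the last two terms of (A9) have sum at least

$$-2\langle w,g\rangle-\|w\|^2-2t\langle Vw,Vz\rangle+2st\|Vz\|^2.$$

Completing the square in $Vz$ shows that this is at least

$$-2w^T(s\Phi-t\Psi)x-\|w\|^2-\frac t{2s}\,w^T(I-\Psi)w.$$

Take $w=2t\Lambda x$, where $\Lambda=st\Psi N^{-1}$. Since $x^TSx$ is the minimum of (A9) over $z$,

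$$\frac S{2st}\succeq\Phi-\Lambda\Phi-\Phi\Lambda+\Psi+\frac{2t}s\Lambda\Psi-\frac{2t}s\Lambda^2-\frac{t^2}{s^2}\Lambda^2(I-\Psi).$$

From $\Phi\preceq I$ we have $\Phi-\Lambda\Phi-\Phi\Lambda\succeq(I-\Lambda)\Phi(I-\Lambda)-\Lambda^2$. The terms in $\Lambda^2$ then sum to $-\Lambda^2N/s^2$, and

$$\Psi+\frac{2t}s\Lambda\Psi-\frac{\Lambda^2N}{s^2}=\Psi+t^2\Psi^2N^{-1}=\Psi N^{-1}.$$

With $T=(I-\Lambda)N^{1/2}=(I-t\Psi)N^{-1/2}$, we have shown that

$$S\succeq2st\,N^{-1/2}(T\Phi T+\Psi)N^{-1/2}.$$

Now $T$ commutes with $\Psi$, and $T^2-(I-\Psi)=s^2\Psi N^{-1}\succeq0$. Therefore

$$|T\Phi T+\Psi|=|\Psi|\,\big|I+\Phi^{1/2}T^2\Psi^{-1}\Phi^{1/2}\big|\ge|\Psi|\,\big|I+\Phi^{1/2}(I-\Psi)\Psi^{-1}\Phi^{1/2}\big|=|\Phi+\Psi-\Phi\Psi|.$$

By (A7), $|S|\ge(2st)^{k_1}|N|^{-1}|I-AB|$. Multiplying by (A8) proves the lemma. ∎

## Appendix D. Proof of Proposition 1

Let $G$ be the covariance matrix of $(\mathbf X_1,\mathbf X_2)$, and let $H=\begin{bmatrix}Q\\R\end{bmatrix}$. Then $\rho^2=\lambda_1(H^TG^{-1}H)>0$.

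Replace $Q,R$ by $Q/\rho,R/\rho$ in (1). The resulting matrix is positive semi-definite, since its Schur complement is $I-\rho^{-2}H^TG^{-1}H\succeq0$. It is therefore the Gram matrix of the columns of some $[E_1\ E_2\ E_3]$, in which each $E_i$ has orthonormal columns.

For the projections $U=E_1E_1^T$, $V=E_2E_2^T$ and $\Pi=E_3E_3^T$,

$$U\Pi V=\rho^{-2}E_1QR^TE_2^T,\qquad\Pi(sU+tV)^2\Pi=\rho^{-2}E_3W_tE_3^T.$$

Lemma 1 gives $\rho^{-4}\sigma_j(QR^T)^2\le\rho^{-2}\lambda_j(W_t)$, which is (10).

For $t\in F$, all factors of $d(t)=\prod_j(1-\lambda_j(W_t))$ are positive. Hence (10) and (4) give the middle inequality of (11). The first inequality follows from $\rho<1$ and (5). The last is Lemma 2 at $t=\tau$. ∎

## Appendix E. Proof of Proposition 2

### Appendix E.1. The Bounds

By (6) and $\mathrm{Shd}_{ig}-\mathrm{CoI}=\mathrm{Syn}_{ig}$,

$$\Delta=\min\{\mathrm{Shd}_{ig}-\mathrm{Shd}_{ci},\ \mathrm{Syn}_{ig}\}.\tag{A10}$$

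Part (i) follows from (11), (9) and $\mathrm{Syn}_{ig}\ge0$.

### Appendix E.2. The Case of Equality

If one of the four informations in (2) vanishes, non-negativity forces $\mathrm{Shd}=0$ in both PIDs or $\mathrm{Syn}=0$ in both. Thus $\Delta=0$.

Conversely, suppose that all four are positive, so that $Q\ne0$ and $R\ne0$. We show that both terms of (A10) are positive.

If $QR^T\ne0$, the first inequality of (11) is strict. If $QR^T=0$, then $\mathrm{Shd}_{ci}=0$, whereas

$$W_t=\begin{bmatrix}sQ\\tR\end{bmatrix}^TG\begin{bmatrix}sQ\\tR\end{bmatrix}\ne0$$

for every $t$, because $G\succ0$. The maximum in (4) is then less than 1. In both cases $\mathrm{Shd}_{ig}>\mathrm{Shd}_{ci}$.

Suppose that $\mathrm{Syn}_{ig}=0$. Then $p$ is proportional to (3) for some $t$. We have $st\neq0$, since otherwise a conditional information in (2) would vanish. Also, the integral of $p(\mathbf x_3|\mathbf x_1)^tp(\mathbf x_3|\mathbf x_2)^s$ over $\mathbf x_3$ is finite and does not depend on $(\mathbf x_1,\mathbf x_2)$.

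Finiteness means that $tC_1^{-1}+sC_2^{-1}\succ0$. Diagonalising $C_1$ and $C_2$ simultaneously by congruence shows that $sC_1+tC_2\succ0$. Completing the square shows that the integral is a positive constant times

$$\exp\Big(-\frac{st}2\,\mathbf m^T(sC_1+tC_2)^{-1}\mathbf m\Big),\qquad\mathbf m=Q^T\mathbf x_1-R^T\mathbf x_2.$$

This is constant only if $Q=0$ and $R=0$, a contradiction. Part (ii) follows.

### Appendix E.3. Sharpness

Take $k_1$ copies of $\mathcal B(\epsilon\tau^2,\epsilon(1-\tau)^2,1-\epsilon)$ and $k_2-k_1$ copies of $\mathcal P(1-\epsilon)$. This system has ranks $k_1,k_2$, and

$$f_\epsilon(t):=\log\frac{d(t)}{|I-AB|}=k_1\log\varphi_\epsilon(t)+(k_2-k_1)\log\big(1-(1-\epsilon)t^2\big),$$

where $\varphi_\epsilon$ is a polynomial of degree at most two. By (A3) and (A5), its coefficients converge as $\epsilon\to0$ to those of

$$\varphi(t)=2st+\frac{(t-\tau)^2}{\tau^2+(1-\tau)^2}.$$

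At $t=\tau$, the functions $\varphi$ and $2st$ have the same value and the same derivative. By the definition of $\tau$, it follows that $f_\epsilon(\tau)\to-2\kappa$ and $f_\epsilon'(\tau)\to0$.

If $k_1=k_2$, then $\tau=\frac12$, and symmetry gives $\max_Ff_\epsilon=f_\epsilon(\tau)$. If $k_1<k_2$, then $F\subset(-2,2)$ for small $\epsilon$, and concavity gives

$$f_\epsilon(\tau)\le\max_Ff_\epsilon\le f_\epsilon(\tau)+3|f_\epsilon'(\tau)|.$$

In both cases $\mathrm{Shd}_{ig}-\mathrm{Shd}_{ci}\to\kappa(k_1,k_2)$.

It remains to make $\mathrm{Shd}_{dep}$ equal to $\mathrm{Shd}_{ci}$. Fix a small $\epsilon$. In the first block write $X_2=c_1X_1+c_3X_3+Z$, with $Z$ independent of $(X_1,X_3)$. In terms of the parameters of that block,

$$c_3=\sqrt{1-\beta}-\omega\sqrt{\beta(1-\alpha)/\alpha}.$$

If $\tau=\frac12$, this is $\epsilon\sqrt{1-\alpha}$. If $\tau<\frac12$, it tends to $1-(1-\tau)/\tau$ as $\epsilon\to0$. So $c_3\ne0$ for small $\epsilon$.

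Append to $\mathbf X_1$ the coordinate $Z+\delta Z'$, scaled to unit variance. Here $\delta>0$, and $Z'$ is a new independent standard Gaussian variable. The enlarged system is non-singular. The new coordinate is independent of the original $(\mathbf X_1,\mathbf X_3)$, so $A$, $B$, $W_t$ and the ranks are unchanged.

The two sources together now determine $c_3X_3-\delta Z'$. As $\delta\to0$, the joint mutual information therefore tends to infinity, and $\mathrm{CoI}\to-\infty$. By (6), $\mathrm{Shd}_{dep}=\mathrm{Shd}_{ci}$ for small $\delta$. This proves (iii). ∎

## Appendix F. Proof of Proposition 3

Use primes for the second system, and let $t\in F'$. In each of three cases we apply Lemma A1 with the subspace $\ker Q$, which has codimension $k_1$. On this subspace,

$$z^TD_t'z=z^TD_tz=z^T(I-t^2B)z.$$

- If $0\le t\le1$, then (A1) and (A2) give $D_t'\preceq2(sC_1+tC_2)\preceq2D_t$. Hence $|D'_t|\le2^{k_1}d(t)$.
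- If $t<0$, then (A4) gives $D_t'\preceq2C_1=2D_0$. On $\ker Q$ we have $z^TD_t'z\le z^Tz=z^TD_0z$. Hence $|D'_t|\le2^{k_1}d(0)$.
- If $t>1$, then (A4) with the sources exchanged gives $D_t'\preceq2C_2=2D_1$. On $\ker Q$ we have $z^TD_t'z\le z^T(I-B)z=z^TD_1z$. Hence $|D'_t|\le2^{k_1}d(1)$.

Thus $\max_{F'}|D'_t|\le2^{k_1}\max_Fd$. Exchanging the two systems and using (4) proves the bound.

For sharpness, take $k_1$ copies of $\mathcal B(\epsilon,\epsilon,\omega)$. The matrices $Q$ and $R$ do not depend on $\omega$. By symmetry, (A2) and (A5),

$$\max_Fd=d(\tfrac12)=\epsilon^{k_1}\Big(1+\tfrac12(1-\omega)(1-\epsilon)\Big)^{k_1}.\tag{A11}$$

The ratio of the values at $\omega=-(1-\epsilon)$ and $\omega=1-\epsilon$ tends to $2^{k_1}$ as $\epsilon\to0$.

To obtain $k_2>k_1$, append $k_2-k_1$ copies of $\mathcal P(\eta)$. This multiplies the maximum by a number between $(1-\eta/4)^{k_2-k_1}$ and 1, and we let $\eta\to0$. ∎

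## Appendix G. Proof of Proposition 4

We use the simultaneous diagonalisation of [10,11]. Choose $T$ with $TC_1T^T=I$ and $TC_2T^T=\operatorname{diag}(\gamma_j)$, and set

$$\Gamma=T^{-1}\operatorname{diag}\big(\min(1,\gamma_j)\big)T^{-T}.$$

Then $C_i^{-1}\preceq\Gamma^{-1}$ for $i=1,2$, and (7) reads $\mathrm{Shd}_{broja}=-\frac12\log(|C_1||C_2|/|\Gamma|)$.

For the lower bound, let $J=C_1^{-1}+C_2^{-1}-I$, so that $|I-AB|=|C_1||J||C_2|$. We have $0\prec J\preceq2\Gamma^{-1}$. For $z\in\ker Q$ we also have $z^TJz=z^TC_2^{-1}z\le z^T\Gamma^{-1}z$. Proposition 1 and Lemma A1 now give

$$\mathrm{Shd}_{broja}-\mathrm{Shd}_{ig}\le\mathrm{Shd}_{broja}-\mathrm{Shd}_{ci}=\tfrac12\log\big(|J||\Gamma|\big)\le\tfrac{k_1}2\log2.$$

The systems of Appendix F have $\mathrm{Shd}_{broja}=-\frac{k_1}2\log\epsilon$. By (A11), they approach equality when $\omega=-(1-\epsilon)$ and $\epsilon,\eta\to0$.

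For the upper bound, (A4) and symmetry give $D_{1/2}\succeq\frac23C_i$ for $i=1,2$. The $j$th diagonal entry of $(TD_{1/2}T^T)^{-1}$ is therefore at most $\frac32/\max(1,\gamma_j)$. Hadamard's inequality [17], used as in [11], yields

$$d(\tfrac12)\ge\big(\tfrac23\big)^{n_3}|C_1|\prod_j\max(1,\gamma_j).$$

The bound follows from (4) and (7).

For even $n_3$, take $n_3/2$ copies of each of $\mathcal B(\epsilon,\epsilon/9,1-\epsilon)$ and $\mathcal B(\epsilon/9,\epsilon,1-\epsilon)$. Then $\mathrm{Shd}_{broja}=-\frac{n_3}2\log\epsilon$, and $d$ is greatest at $t=\frac12$ by symmetry. By (A3) and (A5), each block contributes the factor $\epsilon\big(\frac59+\frac19+o(1)\big)$ to $d(\frac12)$. Hence $\mathrm{Shd}_{ig}-\mathrm{Shd}_{broja}\to\frac{n_3}2\log\frac32$. ∎
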